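# One Potential Function Suffices to Analyze the Mean Aggregator under Label Poisoning Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

A worker that trains on corrupted labels but otherwise obeys the protocol can do only limited harm to a distributed learning system. Peng, Li, Vlaski and Ling made this precise. If a fraction $\delta$ of the workers is poisoned and their gradients stay within distance $A$ of the true gradient, then stochastic momentum with the mean aggregator has learning error $O(\delta^2A^2)$, which is order-optimal on sufficiently heterogeneous data. In this paper, we give a short, self-contained proof. It uses a potential function on which the unwanted effects of the model update and the momentum update cancel. The argument lowers the leading constant from $15$ to $1$, which we show is best possible, and it also covers robust aggregators. The original rate follows whenever at least one worker is poisoned. When none is, its hidden constant must depend on the ratio of the noise to the initial optimality gap, and we prove the rate with that dependence.

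## 1. Introduction

In distributed learning, a server trains a model by repeatedly combining messages that workers compute from their own data. Averaging is the simplest way to combine them, but one worker sending arbitrary vectors can move the average anywhere. This has led to a large family of robust aggregators.

Label poisoning is a milder threat, since the poisoned workers compute honestly on incorrect labels. Peng et al. (2025, Theorem 8) analyze the mean aggregator in this setting. In the notation of Sections 3 and 4, and for a suitable step size $\gamma$ with momentum coefficient $\alpha=8L\gamma$, their main bound is

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x^t)\|^2
=O\!\left(\delta^2A^2+\sqrt{\frac{(LF^0+\delta^2\sigma^2)(\delta^2+1)\sigma^2}{T}}+\frac{LF^0+(\delta^2+1)\sigma^2+\delta^2A^2}{T}\right).\tag{1}
$$

They compare it with a learning error $O(\rho^2\xi^2)$ for $\rho$-robust aggregators (their Theorem 7) and with a lower bound $\Omega(\delta^2\min\{A^2,\xi^2\})$ (their Theorem 9), where $\xi$ measures heterogeneity. The mean is therefore order-optimal when $A=O(\xi)$.

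Their proof of (1) views the mean as a perturbation of the regular workers' average momentum. It controls the perturbation by three separate estimates, imports a recursion for the gap between momentum and gradient, and combines these in a Lyapunov function.

We show that neither the perturbation nor the gap has to be estimated. For the potential in Section 4.1, moving the model costs at most a certain quadratic $q$, by smoothness. Updating the momentum returns the same $q$, by convexity. Adding these two inequalities and summing over time proves the bound. Our contributions are as follows.

**C1)** We prove the convergence bound for the mean aggregator with no auxiliary iterates, error recursion, unrolling of the momentum, or Young's inequality. The whole argument is in Appendices A and C.

**C2)** We also prove the two comparison theorems, with better constants. In particular, the optimal learning error is exactly $\delta^2A^2$ when $\delta\le\frac12$ and $A\le\xi$.

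**C3)** We derive (1), with an absolute constant for every $\delta>0$. We also show that an initialization term missing from the original calculation is unavoidable. It affects the case $\delta=0$ and the version of (1) with numerical constants.

## 2. Related Works

The mean aggregator was analyzed under label poisoning by Peng et al. (2024) for gradient descent, by Peng et al. (2025) for stochastic momentum, and by Peng et al. (2026) for decentralized networks. Our references to numbered statements in Peng et al. (2025) are to the arXiv version.

Nonconvex rates for stochastic momentum are usually proved in one of two ways. The first derives a contraction for $\|m-\nabla f(x)\|^2$ and couples it with a descent inequality (Karimireddy et al., 2021, 2022; Allouah et al., 2023; Fatkhullin et al., 2023). Peng et al. (2025) take this route. Beikmohammadi et al. (2024) apply it to general biased gradients, but their non-vanishing error includes the sampling variance, so their theorem does not give (1). For robust aggregators under more general heterogeneity, see Ruan et al. (2026).

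The second way introduces an auxiliary sequence that follows a gradient recursion, and then bounds its distance from the true iterates (Ghadimi et al., 2015; Liu et al., 2020; Defazio, 2020; Wang and Yurtsever, 2026). Both ways estimate a second quantity and absorb it into the descent inequality. Our proof for the mean aggregator removes that step.

Our ingredients have precedents. Adding a gradient–velocity cross term to the energy is classical for damped dynamics (Haraux and Jendoubi, 1998). Gadat et al. (2018) and Barakat et al. (2020) use such Lyapunov functions for stochastic momentum, and our potential belongs to this family. Isolating a bias by completing the square is standard without momentum (Ajalloeian and Stich, 2020). Zheng et al. (2026) obtain leading constant $1$ in this way for a deterministic, momentum-free method under label poisoning, and Gaucher et al. (2026) treat Byzantine attacks through inexact gradients. What we add is a choice of weights for which the same square handles the bias, the noise and the momentum together.

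## 3. Problem Formulation

A server communicates with a set $\mathcal W$ of $W$ workers. An unknown subset $\mathcal R$ of $R\ge1$ workers is regular, and $\delta\triangleq1-R/W$. Every worker holds $J$ samples. We write $f_{w,j}$ for the cost of sample $j$ at worker $w$, evaluated with the label that the worker actually holds. The learning problem is

$$
\min_{x\in\mathbb R^D}f(x)\triangleq\frac1R\sum_{w\in\mathcal R}f_w(x),\qquad f_w(x)\triangleq\frac1J\sum_{j=1}^Jf_{w,j}(x).\tag{2}
$$

**Definition 1 (Label poisoning attacks).** Any of the labels held by the workers in $\mathcal W\setminus\mathcal R$ may have been altered. These workers execute the same protocol as the regular ones.

At iteration $t$, worker $w$ draws a uniform index $i_w^t\in\{1,\dots,J\}$, independently of all other draws, and computes $g_w^t\triangleq\nabla f_{w,i_w^t}(x^t)$. Starting from a fixed $x^0$ and from $m_w^{-1}=g_w^0$, distributed stochastic momentum performs the updates

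$$
m_w^t=(1-\alpha)m_w^{t-1}+\alpha g_w^t,\qquad
x^{t+1}=x^t-\gamma\,\mathrm{Agg}(\{m_w^t:w\in\mathcal W\}).\tag{3}
$$

The mean aggregator returns $\frac1W\sum_{w\in\mathcal W}m_w^t$. We regard (3) as defined for all $t\ge0$, and write $\mathbb E_t$ for expectation given the draws made before iteration $t$.

## 4. Convergence Analysis

We use the five assumptions of Peng et al. (2025). Each is required for all $x,y\in\mathbb R^D$.

**Assumption 1 (Lower boundedness).** $f(x)\ge f^*$.

**Assumption 2 (Lipschitz continuous gradients).** $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$.

**Assumption 3 (Bounded heterogeneity).** $\|\nabla f_w(x)-\nabla f(x)\|\le\xi$ for $w\in\mathcal R$.

**Assumption 4 (Bounded inner variance).** $\frac1J\sum_{j=1}^J\|\nabla f_{w,j}(x)-\nabla f_w(x)\|^2\le\sigma^2$ for $w\in\mathcal W$.

**Assumption 5 (Bounded disturbances).** $\|\nabla f_w(x)-\nabla f(x)\|\le A$ for $w\in\mathcal W\setminus\mathcal R$.

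Throughout, we write

$$
F^0\triangleq f(x^0)-f^*,\qquad \mathcal G_T\triangleq\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x^t)\|^2.
$$

The learning error is the part of a bound on $\mathcal G_T$ that remains as $T\to\infty$.

### 4.1 The Potential Function

For a model $x$ and a momentum $m$, define

$$
\begin{aligned}
q(x,m)&\triangleq\|m\|^2-2\langle\nabla f(x),m\rangle=\|m-\nabla f(x)\|^2-\|\nabla f(x)\|^2,\\
\Phi(x,m)&\triangleq\frac2\gamma\big(f(x)-f^*\big)+\frac1\alpha\,q(x,m).
\end{aligned}\tag{4}
$$

**Lemma 2.** *Let Assumptions 1 and 2 hold, and let $0<3L\gamma\le\alpha\le1$. For all $x,y,m\in\mathbb R^D$:*

*(i) $\Phi(x,m)\ge0$.*

*(ii) If $y=x-\gamma m$, then*
$$\Phi(y,m)\le\Phi(x,m)+q(y,m).$$

*(iii) If $g$ is a random vector with mean $h$ and $\mathbb E\|g-h\|^2\le v$, then*
$$\mathbb E\,\Phi\big(y,(1-\alpha)m+\alpha g\big)\le\Phi(y,m)-q(y,m)+q(y,h)+\alpha v.$$

**Proof.** See Appendix A. ∎

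When (ii) and (iii) are added, $q(y,m)$ cancels. Besides the noise $\alpha v$, only $q(y,h)$ remains, which is the squared bias minus the squared gradient norm.

### 4.2 Main Results

We begin with the aggregators against which the mean is compared. Since the server does not know $\mathcal R$, their guarantee must hold for every possible regular set.

**Definition 3 ($\rho$-robust aggregator).** An aggregator is $\rho$-robust if, for all messages $y_1,\dots,y_W$ and every set $\mathcal S$ of $R$ workers, its output is within distance $\rho\max_{w\in\mathcal S}\|y_w-\bar y\|$ of $\bar y\triangleq\frac1R\sum_{w\in\mathcal S}y_w$.

**Theorem 4.** *Run (3) with a $\rho$-robust aggregator and $\alpha=8L\gamma\in(0,1]$, under Assumptions 1–4. With $V\triangleq(12\rho^2R+2/R)\sigma^2$, we have*

$$
\mathcal G_T\le12\rho^2\xi^2+\alpha V+\frac{32LF^0+V-2\|\nabla f(x^0)\|^2}{\alpha T}.\tag{5}
$$

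**Proof.** See Appendix B. ∎

Our main theorem concerns the mean aggregator. Its proof uses only Lemma 2.

**Theorem 5.** *Run (3) with the mean aggregator and $0<3L\gamma\le\alpha\le1$, under Assumptions 1, 2, 4 and 5. For every $\delta\in[0,1)$ and $T\ge1$, we have*

$$
\mathcal G_T\le\delta^2A^2+\frac{\alpha\sigma^2}{W}+\frac{2F^0}{\gamma T}+\frac{\delta^2A^2+\sigma^2/W-\|\nabla f(x^0)\|^2}{\alpha T}.\tag{6}
$$

**Proof.** See Appendix C. ∎

For the lower bound, call an algorithm *identity-invariant* if, given the data of all $W$ workers, the distribution of its iterates does not depend on which $R$ workers are regular.

**Theorem 6.** *For every identity-invariant algorithm, every $\delta=1-R/W\in[0,1)$ and every $T\ge1$, some instance satisfying Assumptions 1–5 has*

$$
\mathcal G_T\ge\min\{\delta,\tfrac12\}^2\min\{A^2,\xi^2\}\ge\tfrac14\delta^2\min\{A^2,\xi^2\}.\tag{7}
$$

**Proof.** See Appendix D. ∎

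With $\alpha=8L\gamma$ of order $T^{-1/2}$, the right-hand side of (6) tends to $\delta^2A^2$. Hence the mean is order-optimal for every $\delta$ when $A=O(\xi)$. It is exactly optimal when $A\le\xi$ and $\delta\le\frac12$. Table 1 collects the constants.

| | Peng et al. (2025) | This paper |
|---|---|---|
| $\rho$-robust aggregator | $15\rho^2\xi^2$ | $12\rho^2\xi^2$ |
| Mean | $15\delta^2A^2$ | $\delta^2A^2$ |
| Lower bound | $\frac18\delta^2\min\{A^2,\xi^2\}$ | $\min\{\delta,\frac12\}^2\min\{A^2,\xi^2\}$ |

*Table 1: Upper and lower bounds on the learning error.*

### 4.3 Choice of Step Size

To obtain (1), it remains to substitute a step size. Those of Peng et al. (2025) have the form

$$
\alpha=8L\gamma=\min\Big\{\kappa\sqrt{\tfrac{P}{QT}},\,1\Big\},\tag{8}
$$

with $P$ and $Q$ as below. Here $\kappa>0$ is the factor hidden by their $O(\cdot)$ notation, which in their choice depends on the number of workers. We assume $P,Q>0$. If $\sigma=0$, the rule means $\alpha=1$, and (5) and (6) already have the required form. If $P=0<\sigma$, the algorithm stays at the minimizer $x^0$.

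**Corollary 7.** *Use the step size (8).*

*(a) In Theorem 4, take $P=LF^0+\rho^2\sigma^2$, $Q=(\rho^2+1)\sigma^2$ and $K=\sigma^2/(RP)$. Then $K\le R$ if $\delta>0$, and in all cases*

$$
\mathcal G_T\le12\rho^2\xi^2+\Big(12R\kappa+\frac{32+12R+2K}{\kappa}\Big)\sqrt{\frac{PQ}T}+\frac{32LF^0+12RQ}{T}.
$$

*(b) In Theorem 5, take $P=LF^0+\delta^2\sigma^2$, $Q=(\delta^2+1)\sigma^2$ and $K=\sigma^2/(WP)$. Then $K\le W$ if $\delta>0$, and in all cases*

$$
\mathcal G_T\le\Big(1+\frac1\kappa\sqrt{\frac{2WK}{T}}\Big)\delta^2A^2+\Big(\frac\kappa W+\frac{16+K}{\kappa}\Big)\sqrt{\frac{PQ}T}+\frac{16LF^0+\sigma^2+\delta^2A^2}{T}.\tag{9}
$$

*In particular, for $\delta>0$, the choice $\kappa=W$ gives (1) with absolute constants:*

$$
\mathcal G_T\le3\delta^2A^2+10\sqrt{\frac{PQ}T}+\frac{16LF^0+\sigma^2+\delta^2A^2}{T}.\tag{10}
$$

**Proof.** See Appendix E.1. ∎

The quantity $K$ accounts for the first stochastic gradient, which enters the momentum with weight $1$ rather than $\alpha$. No analysis can remove its contribution.

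**Proposition 8.** *For all $W$, $R$, $L$ and $\sigma$, there is an instance satisfying Assumptions 1–5 with $A=\xi=0$ on which the mean aggregator has*

$$
\mathcal G_T\ge10^{-4}\,\frac{\sigma^2}{W\alpha T}
$$

*for every $x^0$, whenever $\alpha=8L\gamma\in[1/T,1]$.*

**Proof.** See Appendix F. ∎

For large $T$ and the step size in Corollary 7(b), this lower bound equals $10^{-4}(K/\kappa)\sqrt{PQ/T}$. Thus the coefficient $K/\kappa$ in (9) is necessary up to an absolute factor. At $\delta=0$, we have $K=\sigma^2/(WLF^0)$, so (1) holds for each fixed problem but not uniformly as $F^0\to0$.

**Remark 9.** The appendices of Peng et al. (2025) also state both upper bounds with numerical constants. Appendix E.2 recovers the one for robust aggregators whenever $\delta>0$. It recovers the one for the mean whenever $\sigma^2/W\le16LF^0+15\delta^2\sigma^2$, and shows that it is false in general once this condition fails by a factor exceeding $4\cdot10^4$. The discrepancy comes from their Appendix C. There, the initial momentum error receives weight $\frac{3\gamma}2$, whereas their Lyapunov function gives it weight $\frac{5\gamma}{2\alpha}-\gamma$.

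**Remark 10.** Initializing $m_w^{-1}=0$ removes this issue. Lemma 2(iii) with $m=0$ then bounds the initial potential, and the last term of (6) becomes $(\delta^2A^2+\alpha\sigma^2/W-\|\nabla f(x^0)\|^2)/T$. Consequently, (9) holds with $K$ replaced by $0$ for every $\delta\in[0,1)$.

## 5. Conclusions

We proved the convergence of the mean aggregator under label poisoning by adding one smoothness inequality to one convexity inequality. The proof gives the optimal constant when $A\le\xi$ and $\delta\le\frac12$, and it makes the cost of initializing the momentum explicit. We have not determined the optimal constant when the poisoned workers form a majority.

## Appendix A. Proof of Lemma 2

**Proof.** Integrating $\nabla f$ along a segment and using Assumption 2 gives

$$
|f(u)-f(z)-\langle\nabla f(z),u-z\rangle|\le\tfrac L2\|u-z\|^2.\tag{11}
$$

(i) Let $\tau=\gamma/\alpha\le1/L$. By (11),

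$$
f^*\le f(x-\tau m)\le f(x)+\tfrac\tau2\,q(x,m).
$$

Subtract $f^*$ and multiply by $2/\gamma$.

(ii) Let $y=x-\gamma d$ for any vector $d$. Apply (11) around the new point, with $z=y$ and $u=x$. Since $q(y,m)-q(x,m)=2\langle\nabla f(x)-\nabla f(y),m\rangle$, we obtain

$$
\Phi(y,m)-\Phi(x,m)\le-2\langle\nabla f(y),d\rangle+L\gamma\|d\|^2+\frac{2L\gamma}\alpha\|d\|\|m\|.\tag{12}
$$

For $d=m$, the right-hand side is at most $q(y,m)$, because $L\gamma+2L\gamma/\alpha\le3L\gamma/\alpha\le1$.

(iii) The function $q(y,\cdot)$ is a squared norm plus a linear function. Separating the variance and then using convexity gives

$$
\begin{aligned}
\mathbb E\,q\big(y,(1-\alpha)m+\alpha g\big)&\le q\big(y,(1-\alpha)m+\alpha h\big)+\alpha^2v\\
&\le(1-\alpha)q(y,m)+\alpha q(y,h)+\alpha^2v.
\end{aligned}
$$

Divide by $\alpha$ and add $\frac2\gamma(f(y)-f^*)$. ∎

## Appendix B. Proof of Theorem 4

**Proof.** Let $m^t=\frac1R\sum_{w\in\mathcal R}m_w^t$, and write the aggregator's output as $m^t+r^t$. In (12) with $d=m+r$, the last two terms sum to at most $\frac38(\|m\|+\|r\|)^2\le\|m\|^2+\|r\|^2$. Also, $-2\langle\nabla f(y),r\rangle\le\frac12\|\nabla f(y)\|^2+2\|r\|^2$. Hence

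$$
\Phi(y,m)\le\Phi(x,m)+q(y,m)+\tfrac12\|\nabla f(y)\|^2+3\|r\|^2.
$$

The average of the regular stochastic gradients has conditional mean $\nabla f(x^t)$ and variance at most $\sigma^2/R$. Adding Lemma 2(iii) therefore gives, for $t\ge1$,

$$
\mathbb E_t\Phi(x^t,m^t)\le\Phi(x^{t-1},m^{t-1})-\tfrac12\|\nabla f(x^t)\|^2+3\|r^{t-1}\|^2+\frac{\alpha\sigma^2}R.\tag{13}
$$

To bound $r^t$, fix $t$ and write $m_w^t=\sum_{s=0}^tc_sg_w^s$, where $c_0=(1-\alpha)^t$ and $c_s=\alpha(1-\alpha)^{t-s}$ for $s\ge1$. These weights sum to $1$, and $\sum_sc_s^2\le(1-\alpha)^t+\alpha$. Put $n_w=\sum_sc_s(g_w^s-\nabla f_w(x^s))$, and let $\bar n$ be its average over $\mathcal R$. Assumption 3 gives $\|m_w^t-m^t\|\le\xi+\|n_w-\bar n\|$ for $w\in\mathcal R$. Since $\sum_{w\in\mathcal R}\|n_w-\bar n\|^2\le\sum_{w\in\mathcal R}\|n_w\|^2$ and martingale differences are orthogonal,

$$
\mathbb E\|r^t\|^2\le2\rho^2\Big(\xi^2+\sum_{w\in\mathcal R}\mathbb E\|n_w\|^2\Big)\le2\rho^2\Big(\xi^2+R\sigma^2\big((1-\alpha)^t+\alpha\big)\Big).
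$$

Now sum (13) over $t=1,\dots,T$, take expectations, and multiply by $2/T$. Using $\Phi\ge0$, $\sum_{t\ge0}(1-\alpha)^t=1/\alpha$ and

$$
\mathbb E\Phi(x^0,m^0)\le\frac{16LF^0+\sigma^2/R-\|\nabla f(x^0)\|^2}{\alpha},
$$

we obtain (5). ∎

The splitting of $m_w^t-m^t$ into heterogeneity and noise follows Karimireddy et al. (2022) and Peng et al. (2025).

## Appendix C. Proof of Theorem 5

**Proof.** Let $m^t$ and $g^t$ be the averages of $m_w^t$ and $g_w^t$ over all $W$ workers. Then $m^0=g^0$ and, for $t\ge1$,

$$
x^t=x^{t-1}-\gamma m^{t-1},\qquad m^t=(1-\alpha)m^{t-1}+\alpha g^t.
$$

By independence, $g^t$ has conditional variance at most $\sigma^2/W$. Its conditional mean $h^t$ satisfies

$$
\|h^t-\nabla f(x^t)\|=\Big\|\frac1W\sum_{w\notin\mathcal R}\big(\nabla f_w(x^t)-\nabla f(x^t)\big)\Big\|\le\delta A,
$$

so $q(x^t,h^t)\le\delta^2A^2-\|\nabla f(x^t)\|^2$. Adding parts (ii) and (iii) of Lemma 2 gives

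$$
\mathbb E_t\Phi(x^t,m^t)\le\Phi(x^{t-1},m^{t-1})-\|\nabla f(x^t)\|^2+\delta^2A^2+\frac{\alpha\sigma^2}W.\tag{14}
$$

Since $m^0=g^0$, we also have

$$
\mathbb E\Phi(x^0,m^0)\le\frac{2F^0}\gamma+\frac{\delta^2A^2-\|\nabla f(x^0)\|^2+\sigma^2/W}{\alpha}.
$$

Sum (14) over $t=1,\dots,T$, take expectations, and use $\Phi\ge0$. Dividing by $T$ gives (6). ∎

## Appendix D. Proof of Theorem 6

**Proof.** Put $c=\min\{A,\xi\}$, $k=\min\{R,W-R\}$ and $\theta=k/(R+k)=\min\{\delta,\frac12\}$. Give label $+1$ to $k$ workers, label $-1$ to another $k$, and label $0$ to the remaining $W-2k\ge R-k$. Fix a unit vector $e$, and let every sample of a worker with label $b$ have cost

$$
\tfrac L2\|x\|^2+(1-\theta)\,c\,b\,\langle e,x\rangle.
$$

We form two instances from these data. In instance $\pm$, the regular workers are the $k$ workers with label $\pm1$ together with $R-k$ workers with label $0$. Since $(1-\theta)k/R=\theta$, the objectives have gradients $\nabla f^\pm(x)=Lx\pm\theta ce$.

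Both objectives are $L$-smooth and bounded below, and there is no sampling noise. Every worker's gradient is within $(1-\theta)c+\theta c=c$ of $\nabla f^\pm$. Thus Assumptions 1–5 hold.

By identity-invariance, the iterates have the same distribution in both instances. For every $x$,

$$
\tfrac12\big(\|\nabla f^+(x)\|^2+\|\nabla f^-(x)\|^2\big)=L^2\|x\|^2+\theta^2c^2\ge\theta^2c^2.
$$

Averaging over the iterates shows that one instance has $\mathcal G_T\ge\theta^2c^2$. Finally, $\theta\ge\delta/2$. ∎

The use of two indistinguishable instances comes from Karimireddy et al. (2022), Allouah et al. (2023) and Peng et al. (2025). We only make the instances symmetric, which yields the sharp constant.

## Appendix E. Substitution of Step Sizes

The rule (8) implies

$$
\alpha\le\kappa\sqrt{\frac P{QT}},\qquad
\frac1{\alpha T}=\max\Big\{\frac1\kappa\sqrt{\frac Q{PT}},\frac1T\Big\}\le\frac1\kappa\sqrt{\frac Q{PT}}+\frac1T.\tag{15}
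$$

### E.1 Proof of Corollary 7

**Proof.** (a) Insert (15) into (5), using $V\le12RQ$ and $32LF^0+V\le(32+12R+2K)P$.

If $\delta>0$, then $\rho\ge1/R$, which gives $K\le R$. To see this, we argue as in Lemma 5 of Peng et al. (2025). Let one message be a unit vector $e$ and all others be zero. A set $\mathcal S$ avoiding that message forces the output to be zero. A set containing it has mean $e/R$ and maximum deviation at most $1$, so $1/R\le\rho$.

(b) With $N=16LF^0+\sigma^2/W+\delta^2A^2$, inequality (6) implies

$$
\mathcal G_T\le\delta^2A^2+\frac{\alpha Q}W+\frac N{\alpha T}.
$$

Insert (15). In the terms of order $T^{-1/2}$, use $N\le(16+K)P+\delta^2A^2$ and $Q/P\le2WK$. This gives (9). If $\delta>0$, then $W\ge2$ and $\delta\ge1/W$, so $K\le W$. Setting $\kappa=W$ gives (10). ∎

### E.2 Versions with Numerical Constants

The explicit statements in Appendices C and D of Peng et al. (2025) use (8) with $\kappa=1$ and the values of $P,Q$ below. Their bounds have the form

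$$
15B^2+2\sqrt{\frac{PQ}T}+\frac{P-\|\nabla f(x^0)\|^2}{T}\tag{16}
$$

plus nonnegative terms of order $1/T$. We have restored the square on $\|\nabla f(x^0)\|$, which is present in their derivation.

For robust aggregators, $B=\rho\xi$, $P=32LF^0+S$ and $Q=S+10\sigma^2/R$, where $S=15\rho^2(R+\frac1R)\sigma^2$. If $\delta>0$, then $\rho\ge1/R$ gives $V\le14\rho^2R\sigma^2\le S$. Hence (5) and (15) bound $\mathcal G_T$ by (16).

For the mean, $B=\delta A$, $P=32LF^0+30\delta^2\sigma^2$ and $Q=(30\delta^2+10/R)\sigma^2$. Suppose that $\sigma^2/W\le P/2$, so that $16LF^0+\sigma^2/W\le P$. Since $\frac1R-\frac2W=\frac{2\delta-1}R\le\delta^2$, we have

$$
Q\le40\delta^2\sigma^2+20\sigma^2/W\le12P,
$$

and therefore $1/(\alpha T)\le4$. As $\sigma^2/W\le Q$, (6) and (15) bound $\mathcal G_T$ by (16), even with $5$ in place of $15$.

Conversely, for large $T$, Proposition 8 gives $\mathcal G_T\ge10^{-4}\frac{\sigma^2}{WP}\sqrt{PQ/T}$ on an instance with $B=0$. If $\sigma^2/W>2\cdot10^4P$, this eventually exceeds (16) plus any term of order $1/T$.

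## Appendix F. Proof of Proposition 8

**Proof.** Take $D=1$ and $J=2$, and give every worker the two sample costs $\frac L2x^2\pm\sigma x$. Then $f(x)=\frac L2x^2$ and $A=\xi=0$. The average stochastic gradient is $Lx^t+\eta^t$, where the $\eta^t$ are independent, centered, and have variance $\sigma^2/W$.

Both $Lx^t$ and the average momentum $m^t$ are affine in these noises. Let $-a_t$ and $b_t$ be their respective coefficients of $\eta^0$. Then $\mathbb E(Lx^t)^2\ge a_t^2\sigma^2/W$, and

$$
a_0=0,\quad b_0=1,\qquad a_t=a_{t-1}+\tfrac\alpha8b_{t-1},\qquad b_t=b_{t-1}-\alpha(b_{t-1}+a_t).
$$

Let $n=\lceil1/(2\alpha)\rceil\le T$. For $0\le t<n$, we have $\alpha t<\frac12$, and we claim that

$$
\tfrac25\le1-\tfrac{17}{16}\alpha t\le b_t\le1.
$$

This holds at $t=0$. If it holds at all earlier times, then $0\le a_t\le\alpha t/8\le\frac1{16}$. Hence $0\le b_{t-1}+a_t\le\frac{17}{16}$, which proves it at time $t$.

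It follows that $a_t\ge\alpha t/20$ for $t\le n$, and so

$$
T\mathcal G_T\ge\frac{\sigma^2}W\sum_{t=1}^n\frac{\alpha^2t^2}{400}\ge\frac{\sigma^2\alpha^2n^3}{1200\,W}\ge\frac{\sigma^2}{9600\,W\alpha}.\qquad∎
$$
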